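# A Short Proof of the Regret Bound for Online Bilinear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu & Sun (2015) bounded the regret of an online learner for rank 1 models by means of a second order approximation of the squared spectral norm, which they obtained from the Hessian of a singular value. We derive the approximation from one application of convexity, without computing any derivative. It then holds for perturbations of any size, and its dimension factor disappears. Their regret bounds follow in full, against competitors of every rank.

## 1. Introduction

A bilinear classifier scores a matrix of features with a weight matrix of rank 1. Wu & Sun (2015) train it online by accumulating the feature differences of past mistakes in a matrix $\Theta$ and predicting with the leading singular component of $\Theta$. Their main result is a regret bound governed by the ratio of the two largest singular values (their Proposition 4 and Corollary 6).

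The difficulty lies in their Proposition 3. Let $F(\Theta)=\frac12\|\Theta\|_2^2$ on $m\times n$ matrices, and let $l=\min(m,n)$. The proposition says that if $\sigma_1(\Theta)>\sigma_2(\Theta)>0$ and $E$ is small, then

$$F(\Theta+E)\le F(\Theta)+\langle\nabla F(\Theta),E\rangle+\frac{2l\,\|E\|_{\mathrm F}^2}{1-\hat\sigma_2/\hat\sigma_1},\tag{1}$$

where the $\hat\sigma_i$ are the singular values of $\Theta+\theta E$ for some $\theta\in(0,1)$. Their proof imports formulas for the gradient of the spectral norm and for the Hessian of an eigenvalue. It converts the latter, entry by entry, into the Hessian of a singular value, and bounds a Taylor remainder through a trace.

We replace these steps with one observation. The matrix $\Theta$ is a convex combination of its leading component, with weight $1-\sigma_2/\sigma_1$, and a matrix of spectral norm at most $\sigma_1$. We assign the whole perturbation to the leading component. That component has rank 1, so its spectral and Frobenius norms agree, and all that remains is to expand a square.

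This gives (1) with $2$ in place of $2l$, for every $E$ and every $\theta\in[0,1]$. The proofs use only the singular value decomposition (SVD), the Cauchy–Schwarz inequality and the triangle inequality.

## 2. Related Work

The link between a spectral gap and smoothness is usually established by differentiation. Wu & Sun (2015) rely on Watson (1992) for the gradient and on Overton & Womersley (1995) for the Hessian. For the largest eigenvalue of a symmetric matrix, second derivative formulas give dimension-free local constants in the Frobenius norm (d'Aspremont & El Karoui, 2014, Theorem 3.2) and in the spectral norm (Abernethy et al., 2015, Theorem 3.1). We know of no later proof of Wu and Sun's regret bound itself.

The closest work concerns curvature inequalities. Vu & Lei (2012) give one for the leading eigenvector, and Luke (2013) shows that rank constraint sets are prox-regular at their points of maximal rank. The concavity coefficients computed by Barber & Ha (2018) imply that $\langle Z-W,\Theta-W\rangle\le\frac{\sigma_2}{2\sigma_1}\|Z-W\|_{\mathrm F}^2$, where $W$ is the leading component of $\Theta$ and $Z$ has rank at most 1. The upper bound in our Proposition 1 can be deduced from this inequality and the Eckart–Young–Mirsky theorem by maximizing over $Z$. What we contribute there is a direct proof that needs neither result. Our auxiliary matrix comes from prolonging the segment from $W$ to $\Theta$, a construction familiar from sets of positive reach (Federer, 1959).

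The remaining ingredients are known. Measuring smoothness by symmetric second differences is classical (see Ball et al., 1994), and so is telescoping a dual potential to bound regret (Shalev-Shwartz & Singer, 2006; Kakade et al., 2012). The margin argument in Section 6.3 is Wu and Sun's, and is included for completeness.

## 3. The Model

### 3.1. Notations

Matrices are real and of size $m\times n$, with $l=\min(m,n)\ge2$ and $\langle A,X\rangle=\mathrm{Tr}(A^\intercal X)$. If $A$ has singular values $\sigma_1\ge\dots\ge\sigma_l$, its spectral, Frobenius, trace and Ky Fan 2-norms are

$$\|A\|_2=\sigma_1,\quad \|A\|_{\mathrm F}=\Big(\sum_i\sigma_i^2\Big)^{1/2},\quad \|A\|_{\mathbf s(1)}=\sum_i\sigma_i,\quad \|A\|_{\mathbf k(2)}=\sigma_1+\sigma_2 .$$

An SVD $A=\sum_i\sigma_iu_iv_i^\intercal$ gives $\langle A,X\rangle=\sum_i\sigma_iu_i^\intercal Xv_i$, and hence

$$\langle A,X\rangle\le\|A\|_{\mathbf s(1)}\|X\|_2\le\sqrt{\operatorname{rank}A}\;\|A\|_{\mathrm F}\|X\|_2.\tag{2}$$

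Fix an SVD for each matrix $\Theta$, breaking ties arbitrarily. Its *leading component* and *relative gap* are

$$W(\Theta)=\sigma_1u_1v_1^\intercal,\qquad \kappa(\Theta)=1-\frac{\sigma_2}{\sigma_1},$$

with $W(0)=0$ and $\kappa(0)=0$. The function $F=\frac12\|\cdot\|_2^2$, which Wu and Sun call $F_1^*$, is convex because it is half the square of a norm. Define

$$D(X,\Theta)=F(X)-F(\Theta)-\langle W(\Theta),X-\Theta\rangle .$$

### 3.2. The Bilinear Model

Each input $x$ and candidate label $y$ have a feature matrix $\Phi(x,y)$. A weight matrix $W$ predicts a label that maximizes $\langle W,\Phi(x,y)\rangle$. In the bilinear model $W=\alpha\beta^\intercal$, so the score is $\alpha^\intercal\Phi(x,y)\beta$.

## 4. The Algorithm

As in the original analysis, singular vectors are taken to be exact. Fix $C>0$ and set $\Theta_0=W_0=0$. In round $t=1,\dots,N$, the learner of Wu & Sun (2015)

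- predicts a label $\bar y^t$ for $x^t$ with $W_{t-1}$;
- receives the true label $y^t$ and forms $\Delta\Phi^t=\Phi(x^t,y^t)-\Phi(x^t,\bar y^t)$;
- sets $\Theta_t=\Theta_{t-1}+C\Delta\Phi^t$ and $W_t=W(\Theta_t)$.

Let $\mathcal M=\{t:\Delta\Phi^t\neq0\}$ be the set of rounds in which $\Theta_t$ changes. Since $\bar y^t$ has the highest score,

$$\langle W_{t-1},\Delta\Phi^t\rangle\le0\quad\text{for all }t.\tag{3}$$

## 5. Analyses

### 5.1. The Regret Bound

For the hinge loss $L_t(W)=[1-\langle W,\Delta\Phi^t\rangle]_+$, the regret against a matrix $U$ is

$$R_N(U)=\frac1N\sum_{t=1}^N\big(L_t(W_{t-1})-L_t(U)\big).$$

The analysis rests on the following estimate.

**Proposition 1.** *For all $X$ and $\Theta$, we have $D(X,\Theta)\ge0$. If $\kappa(\Theta)>0$, then for every $E$,*

$$D(\Theta+E,\Theta)\le\frac{\|E\|_{\mathrm F}^2}{2\kappa(\Theta)}.$$

*In particular, $F$ is then differentiable at $\Theta$, with $\nabla F(\Theta)=W(\Theta)$.*

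The gap can also be measured at any other point of the segment from $\Theta$ to $\Theta+E$.

**Proposition 2.** *Let $\Theta$, $E$ and $\theta\in[0,1]$ be arbitrary, and put $\hat\Theta=\Theta+\theta E$. If $\kappa(\hat\Theta)>0$, then*

$$D(\Theta+E,\Theta)\le\frac{2\|E\|_{\mathrm F}^2}{\kappa(\hat\Theta)}.$$

Sections 6.1 and 6.2 contain the proofs. If $\kappa(\Theta)>0$, then $\kappa(\hat\Theta)>0$ whenever $\theta E$ is small, by continuity. So the two propositions give (1) with $2$ in place of $2l$, whichever intermediate point is used.

Now choose any $\theta_t\in(0,1]$. Let $\hat\Theta_t=\Theta_{t-1}+\theta_tC\Delta\Phi^t$, with singular values $\hat\sigma_i^t$. In the next statement, a term with zero denominator is read as $+\infty$.

**Proposition 3 (Regret).** *Let $1\le r\le l$. Every $U$ of rank at most $r$ satisfies*

$$R_N(U)\le\frac{\|U\|_{\mathrm F}^2}{2CN}+\frac{2rC}{N}\sum_{t\in\mathcal M}\frac{\|\Delta\Phi^t\|_{\mathrm F}^2}{1-\hat\sigma_2^t/\hat\sigma_1^t}.$$

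*Proof.* Put $S=-C\sum_t\langle W_{t-1},\Delta\Phi^t\rangle$. By (3), $S\ge0$ and $L_t(W_{t-1})=1-\langle W_{t-1},\Delta\Phi^t\rangle$. Also $L_t(U)\ge1-\langle U,\Delta\Phi^t\rangle$. Using (2), we get

$$CN\,R_N(U)\le\langle U,\Theta_N\rangle+S\le\sqrt r\,\|U\|_{\mathrm F}\|\Theta_N\|_2+S\le\tfrac12\|U\|_{\mathrm F}^2+r\big(F(\Theta_N)+S\big).$$

By telescoping, $F(\Theta_N)+S=\sum_{t\in\mathcal M}D(\Theta_t,\Theta_{t-1})$. Apply Proposition 2 to each term with $E=C\Delta\Phi^t$, and divide by $CN$. □

Taking $r=l$ gives Wu and Sun's Proposition 4 for every $U$, without their assumption that the local approximation is valid at each step. For the rank 1 competitors covered by their weak duality argument, the second term is $l$ times smaller than theirs.

Two other readings of the regret are covered as well. Their displayed definition has $L_t(W_t)$, while their proof uses $L_t(W_{t-1})$. The former is no larger, because

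$$C\langle W_t-W_{t-1},\Delta\Phi^t\rangle=D(\Theta_t,\Theta_{t-1})+D(\Theta_{t-1},\Theta_t)\ge0 .$$

Likewise, computing the loss of $U$ with its own prediction in place of $\bar y^t$ can only increase that loss.

A margin condition keeps the denominators away from zero.

**Proposition 4** (Wu & Sun, 2015, Proposition 5)**.** *Let $\gamma>M_2/2>0$ and $\|\tilde W\|_{\mathbf s(1)}=1$. Suppose that $\|\Delta\Phi^t\|_{\mathbf k(2)}\le M_2$ and $\langle\tilde W,\Delta\Phi^t\rangle\ge\gamma$ for all $t\in\mathcal M$. Then, for all $t\in\mathcal M$,*

$$\frac{\hat\sigma_2^t}{\hat\sigma_1^t}\le\frac{M_2-\gamma}{\gamma}.$$

Section 6.3 contains the proof. We substitute this estimate into Proposition 3 and use $\|\Delta\Phi^t\|_{\mathrm F}^2\le l\|\Delta\Phi^t\|_2^2$.

**Corollary 5.** *Under the hypotheses of Proposition 4, suppose also that $\|\Delta\Phi^t\|_2\le M_1$ for all $t$. Then for $1\le r\le l$, every $U$ of rank at most $r$ satisfies*

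$$R_N(U)\le\frac{\|U\|_{\mathrm F}^2}{2CN}+2C\,r\,l\,M_1^2\,\frac{\gamma}{2\gamma-M_2}.$$

Taking $r=l$ gives Wu and Sun's Corollary 6.

### 5.2. Extensions

We add two facts that the results above do not depend on.

First, the constant in Proposition 1 is optimal at every $\Theta$ with $\kappa=\kappa(\Theta)>0$. Take $E=\varepsilon(u_1v_2^\intercal+u_2v_1^\intercal)$, so that $\langle W(\Theta),E\rangle=0$. Then $\|\Theta+E\|_2$ is the larger eigenvalue of $\left[\begin{smallmatrix}\sigma_1&\varepsilon\\ \varepsilon&\sigma_2\end{smallmatrix}\right]$, which is $\sigma_1+\varepsilon^2/(\sigma_1-\sigma_2)+O(\varepsilon^4)$. Hence $D(\Theta+E,\Theta)=\varepsilon^2/\kappa+O(\varepsilon^4)$, while the upper bound equals $\varepsilon^2/\kappa$.

Second, Propositions 1 and 2 remain true with $2\|E\|_2^2$ in place of $\|E\|_{\mathrm F}^2$ (Section 6.4). The factor $l$ in Corollary 5 can therefore be replaced by $2$. For a rank 1 competitor, the original factor $2l^2$ becomes $4$.

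## 6. Proofs

### 6.1. The Proof of Proposition 1

*Proof.* Write $W=W(\Theta)=\sigma_1u_1v_1^\intercal$ and $\kappa=\kappa(\Theta)$. Since $\langle W,\Theta\rangle=\sigma_1^2$,

$$D(X,\Theta)=\tfrac12\|X\|_2^2+\tfrac12\sigma_1^2-\sigma_1u_1^\intercal Xv_1\ge\tfrac12\big(\|X\|_2-\sigma_1\big)^2\ge0 .$$

Now let $\kappa>0$. Subtracting $\kappa W$ from $\Theta$ lowers the first coefficient of its SVD from $\sigma_1$ to $\sigma_2$ and leaves the others unchanged. Thus $\|\Theta-\kappa W\|_2=\sigma_2=(1-\kappa)\sigma_1$, and we can write

$$\Theta=\kappa W+(1-\kappa)B\quad\text{with}\quad\|B\|_2\le\sigma_1$$

(take $B=0$ if $\kappa=1$). By the convexity of $F$ and the inequality $\|\cdot\|_2\le\|\cdot\|_{\mathrm F}$,

$$\begin{aligned}
F(\Theta+E)&\le\kappa\,F(W+E/\kappa)+(1-\kappa)\,F(B)\\
&\le\frac\kappa2\,\|W+E/\kappa\|_{\mathrm F}^2+\frac{1-\kappa}2\,\sigma_1^2\\
&=F(\Theta)+\langle W,E\rangle+\frac{\|E\|_{\mathrm F}^2}{2\kappa}.
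\end{aligned}\tag{4}$$

The two bounds show that $D(\Theta+E,\Theta)=O(\|E\|_{\mathrm F}^2)$, so $W$ is the gradient of $F$ at $\Theta$. □

### 6.2. The Proof of Proposition 2

*Proof.* The functions $D(\cdot,\Theta)$ and $D(\cdot,\hat\Theta)$ differ by an affine function, so they have the same second differences. Both are nonnegative, and $D(\Theta,\Theta)=0$. Hence

$$\begin{aligned}
D(\Theta+E,\Theta)&\le D(\Theta+E,\Theta)+D(\Theta-E,\Theta)-2D(\Theta,\Theta)\\
&=D(\Theta+E,\hat\Theta)+D(\Theta-E,\hat\Theta)-2D(\Theta,\hat\Theta)\\
&\le\frac{(1-\theta)^2+(1+\theta)^2}{2\kappa(\hat\Theta)}\,\|E\|_{\mathrm F}^2 ,
\end{aligned}$$

where the last step is Proposition 1 at $\hat\Theta$. The numerator equals $2+2\theta^2\le4$. □

### 6.3. The Proof of Proposition 4

*Proof.* For $t\in\mathcal M$, the matrix $\hat\Theta_t$ is a nonnegative combination of the $\Delta\Phi^j$ with $j\in\mathcal M$, and its coefficients have some sum $c>0$. By (2), $\hat\sigma_1^t\ge\langle\tilde W,\hat\Theta_t\rangle\ge c\gamma$. By the triangle inequality, $\hat\sigma_1^t+\hat\sigma_2^t=\|\hat\Theta_t\|_{\mathbf k(2)}\le cM_2$. Dividing gives $1+\hat\sigma_2^t/\hat\sigma_1^t\le M_2/\gamma$. □

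### 6.4. The Proof of the Spectral Norm Extension

*Proof.* Keep the notation of Section 6.1. For a matrix $X$ and a unit vector $z$, split $(W+X)z$ into its components along $u_1$ and orthogonal to $u_1$:

$$\begin{aligned}
\|(W+X)z\|^2&=\big((\sigma_1v_1+X^\intercal u_1)^\intercal z\big)^2+\|(I-u_1u_1^\intercal)Xz\|^2\\
&\le\|\sigma_1v_1+X^\intercal u_1\|^2+\|X\|_2^2\\
&\le\sigma_1^2+2\langle W,X\rangle+2\|X\|_2^2 .
\end{aligned}$$

The last expression therefore bounds $\|W+X\|_2^2$. Use it with $X=E/\kappa$ in place of the squared Frobenius norm in (4). This gives $D(\Theta+E,\Theta)\le\|E\|_2^2/\kappa$, and Section 6.2 then applies with $2\|E\|_2^2$ in place of $\|E\|_{\mathrm F}^2$. □

## 7. Conclusion

The second order approximation behind Wu and Sun's regret bound reduces to the three lines of (4). The argument removes both the restriction to small steps and the dimension factor. It would be useful to extend the analysis to the inexact singular vectors produced by a fixed number of power iterations.
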